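\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\loc}{\mathrm{loc}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{The limits of local averaging for distributional regression in Wasserstein distance}
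\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the conditional distribution of a response in $[0,1]^d$ given covariates in $[0,1]^k$. It is assumed to be H\"older continuous with exponent $H\leq1$ for the Wasserstein distance of order $r\in[1,\infty]$, and the estimation error is measured in a possibly different order $p\in[1,\infty)$. No density is assumed. We prove that the minimax rate is $n^{-1/\gamma}$ up to logarithmic factors, where
\[
\gamma=\max\{s+d,\ s+2\min(p,d),\ 2p+ps/r\},\qquad s=k/H.
\]
We also find the best exponent for weighted empirical distributions whose probability weights depend only on the covariates, as in Stone's theorem. These estimators lose a power of $n$ exactly when $r<p<d/2$ or $d<p<r$, and they can require almost the square of the optimal sample size.
\end{abstract}

\noindent
\textbf{Keywords:} distributional regression, Wasserstein distance, minimax lower bound, local averaging, oblivious routing.\\
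\textbf{MSC 2020 subject classification:} 62G05, 62C20, 49Q22.

\tableofcontents

\section{Introduction}
A probabilistic forecast describes the whole distribution $F_x$ of a response $Y$ given covariates $X=x$. The simplest way to produce one is to collect past responses observed in similar situations and to weight them by similarity. Kernel methods, nearest neighbors and some random forests work in this way. Building on \citet{Stone77}, \citet{DMP23} proved that such local averages are universally consistent in the Wasserstein distance $\cW_p$, for every finite order $p$ and every response dimension $d$, under a moment condition. For $d=p=1$, they showed that local averaging is also minimax optimal when $x\mapsto F_x$ is H\"older continuous in $\cW_1$. They left the other cases open, pointing out that the known route to fast rates for $p>1$ needs a restrictive condition on the density \citep{BL19}.

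Part of this question has since been answered. For bounded multivariate responses and $p=1$, \citet{BCJ24} bounded the error of kernel and nearest neighbor estimators. The closest work to ours is \citet{PMK26}, who obtained the exact minimax rate for $p=1$ in all dimensions. They also treat $p>1$ when the conditional densities are bounded above and below and the regularity is measured in $\cW_p$. In all these cases the rate comes from balancing bias and sampling error at one bandwidth. Related results for other losses are given by \citet{TY25} and \citet{KTG26}. Without covariates, the rates and the effect of vanishing densities are well understood \citep{FG15,SP18,NWB22}.

This paper determines how far the optimality of local averaging extends. We take bounded responses, make no density assumption, and let the order $r$ of the regularity condition differ from the order $p$ of the loss. The case $r=1$ is the regularity condition of \citet{DMP23}. The case $r=\infty$ covers the models $Y=g(X,U)$ with independent noise $U$ and $g$ uniformly H\"older in its first argument. We find the minimax exponent for all $(p,r,d)$, and also the best exponent that local averaging can reach. They differ exactly when $r<p<d/2$ or $d<p<r$. The main lower bound moves mass along a stretched Hilbert curve, in the spirit of the constructions of \citet{Whitney35} and \citet{Assouad83}. The upper bound splits each dual potential into pieces that are estimated at different bandwidths. When $d<p<r$, the splitting relies on a theorem on network routing due to \citet{GHZ21}.

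Section~\ref{sec:background} collects the tools that we use. Section~\ref{sec:main} states the minimax rate (Theorem~\ref{thm:minimax}) and the rate of local averaging (Theorem~\ref{thm:local}), and compares them on examples. Section~\ref{sec:proofs} contains the proofs.

\section{Background}\label{sec:background}
\subsection{Local averaging and Wasserstein distances}
Let $(X,Y),(X_1,Y_1),\ldots,(X_n,Y_n)$ be independent with common law $P$, and let $F_x$ be the law of $Y$ given $X=x$. A \emph{local average} is an estimator
\begin{equation}\label{eq:local}
\hat F_{n,x}=\sum_{j=1}^n W_{nj}(x)\delta_{Y_j},\qquad W_{nj}(x)\geq0,\quad \sum_{j=1}^nW_{nj}(x)=1,
\end{equation}
whose weights are measurable functions of $x,X_1,\ldots,X_n$ only.

For $1\leq r\leq\infty$, the distance $\cW_r(\mu,\nu)$ is the smallest $\mathrm{L}^r$ norm of $\|Z-Z'\|$ over the couplings $(Z,Z')$ of $\mu$ and $\nu$ \citep{Villani09}. It is nondecreasing in $r$, and its balls are stable under mixtures. We write $\mu(f)=\int f\,\mathrm{d}\mu$.

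Let $\cQ_i$ be the partition of $[0,1]^d$ into dyadic cubes of side $\ell_i=2^{-i}$, and let $Q_i(y)$ be the cube of $\cQ_i$ containing $y$. By \citet[Proposition~1]{WB19}, for probability measures on $[0,1]^d$, finite $p$ and $J\geq1$,
\begin{equation}\label{eq:dyadic}
\cW_p^p(\mu,\nu)\leq C_{p,d}\Big(\ell_J^p+\sum_{i=1}^J\ell_i^p\sum_{Q\in\cQ_i}|\mu(Q)-\nu(Q)|\Big).
\end{equation}

\subsection{Flows and oblivious routing}
Consider a finite undirected graph with edge set $E$, and fix a reference orientation $(e^-,e^+)$ of each edge. For a function $v$ on the vertices, set $\nabla v(e)=v(e^+)-v(e^-)$. A \emph{flow} is a vector $\phi\in\bbR^E$, and its divergence is defined by $\langle\dv\phi,v\rangle=\langle\phi,\nabla v\rangle$. A simple path defines a flow with values in $\{-1,0,1\}$. Every flow is a nonnegative combination of simple paths and cycles, without cancellation on any edge, in which the paths have total weight $\|\dv\phi\|_1/2$. The \emph{load} of a weighted family of paths on an edge is the total weight of the paths that use it.

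\begin{theorem}[\citealp{GHZ21}]\label{thm:routing}
Suppose that the graph has at most $T\geq3$ vertices, and that its edges have lengths $a_e\in[1/T,2]$ and capacities $c_e\in[1/T,2]$. Let $h>0$ and $\Lambda=C(\log T)^C$, where $C$ is a suitable absolute constant. To each ordered pair of vertices at distance at most $h$, one can attach a random simple path between them, of length at most $\Lambda h$, with the following property. Take any weighted family of paths of length at most $h$ whose loads are at most $c_e$, and replace each path by the random path attached to its endpoints. Then the expected loads are at most $\Lambda c_e$.
\end{theorem}

The original statement concerns unit lengths. To obtain this version, replace each edge by $\lceil Tc_e\rceil$ parallel paths with $\lceil2Ta_e\rceil$ unit edges each, and erase loops from the random paths. The new graph has $O(T^4)$ vertices, and the rounding changes only the constants.

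\section{Main results}\label{sec:main}
\subsection{Minimax rate of convergence}
Fix $k,d\geq1$, $H\in(0,1]$, $L>0$, $p\in[1,\infty)$ and $r\in[1,\infty]$, and put $s=k/H$. The constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on these parameters.

\begin{definition}
The class $\cD_r(H,L)$ consists of the laws $P$ on $[0,1]^k\times[0,1]^d$ that have a version of the conditional distribution such that
\[
\cW_r(F_x,F_{x'})\leq L\|x-x'\|^H,\qquad x,x'\in[0,1]^k.
\]
\end{definition}

As in \citet{DMP23}, the law of $X$ is arbitrary. For $d=r=1$, we obtain their class $\cD(H,L,1/2)$ restricted to responses in $[0,1]$. The minimax risk is
\begin{equation}\label{eq:risk}
R_n^*=\inf_{\hat F_n}\ \sup_{P\in\cD_r(H,L)}\bbE\big[\cW_p^p(\hat F_{n,X},F_X)\big]^{1/p},
\end{equation}
where the infimum runs over all estimators.

\begin{theorem}\label{thm:minimax}
Let
\[
\gamma^*=\max\Big\{s+d,\ s+2\min(p,d),\ 2p+\frac{ps}{r}\Big\},
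\]
with $ps/\infty=0$. There is a constant $C$ such that, for $n\geq2$,
\[
n^{-1/\gamma^*}(\log n)^{-1}\lesssim R_n^*\lesssim n^{-1/\gamma^*}(\log n)^C.
\]
Unless $p=d\geq2$, the lower bound holds without the logarithm.
\end{theorem}

Each term of $\gamma^*$ comes from one way of changing $F_x$ without being detected. The first comes from slightly moving many light atoms. The third comes from moving a small mass over a long distance. For the second, two heavy atoms are joined by a long chain of light ones, and every light atom advances by one step. Half of the mass moves, but only the weights at the two ends change. A longer chain makes this harder to detect, provided that it offers no shortcut for the cost $\|y-y'\|^p$. We construct such chains with dimension $\min(p,d)$.

\subsection{The best rate of local averaging}
Let $R_n^{\loc}$ be defined by \eqref{eq:risk} with the infimum restricted to the local averages \eqref{eq:local}. The weights may depend on all the parameters of the problem.

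\begin{theorem}\label{thm:local}
Let $\gamma^{\loc}=\max(d,2p)+s\max(1,p/r)$. If $d\neq2p$, then
\[
R_n^{\loc}\asymp n^{-1/\gamma^{\loc}},\qquad n\geq2.
\]
If $d=2p$, the same bounds hold with an extra factor $(\log n)^{1/p}$ in the upper bound.
\end{theorem}

\begin{corollary}\label{cor:gap}
We always have $\gamma^*\leq\gamma^{\loc}<2\gamma^*$, and the factor $2$ cannot be reduced. The first inequality is strict if and only if
\[
r<p<d/2\qquad\text{or}\qquad d<p<r.
\]
\end{corollary}

The gap can be understood as follows. To reach an error $\varepsilon$, one may misplace a mass $(\varepsilon/\ell)^p$ over a distance $\ell$. At that scale one can therefore pool conditional laws that lie within $\cW_r$-distance $\ell(\varepsilon/\ell)^{p/r}$ of the target. This radius depends on $\ell$ unless $r=p$, whereas a local average uses the same weights at all scales.

\begin{remark}
We do not determine the logarithmic factors in general. The estimator behind Theorem~\ref{thm:minimax} uses the values of $H,L,p,r$, and we make no claim about its computational cost.
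\end{remark}

\subsection{Examples}
The rates below are understood up to logarithmic factors.

\begin{example}[regularity in $\cW_1$]
For $r=1$, we have $\gamma^*=\max\{s+d,\,p(s+2)\}$, and local averaging is suboptimal exactly when $1<p<d/2$. For the quadratic Wasserstein distance, this happens from dimension $d=5$ on. With $H=1$, $k=3$, $p=2$ and $d=7$, the two rates are $n^{-1/10}$ and $n^{-1/13}$.
\end{example}

\begin{example}[structural models]\label{ex:structural}
Let $Y=g(X,U)\in[0,1]^d$, where $U$ is independent of $X$ and $\|g(x,u)-g(x',u)\|\leq A(u)\|x-x'\|^H$. If $\|A(U)\|_{\mathrm{L}^r}\leq L$, then $P\in\cD_r(H,L)$. For $r=\infty$, this class has four regimes:
\[
\begin{array}{c|cccc}
 &p\leq d/2&d/2\leq p\leq d&d\leq p\leq d+s/2&p\geq d+s/2\\ \hline
\gamma^*&s+d&s+2p&s+2d&2p\\
\gamma^{\loc}&s+d&s+2p&s+2p&s+2p
\end{array}
\]
In the last regime the minimax exponent is the same as without covariates. For $d=1$, the rate $n^{-H/(2H+k)}$ of \citet{DMP23} remains attainable on $\cD_\infty(H,L)$ for all $p\leq1+s/2$. At $p=1+s/2$, local averaging achieves only $n^{-H/(2H+2k)}$.
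\end{example}

\section{Proofs}\label{sec:proofs}
From now on, $\|\cdot\|$ is the maximum norm on $\bbR^k$ and $\bbR^d$. A change of norm multiplies $L$ and the risks by bounded factors, so this is harmless. We write $\mathbf e=(1,0,\ldots,0)\in\bbR^d$.

\subsection{Proof of Theorem~\ref{thm:minimax} (lower bound)}
The first lemma reduces the problem to one without covariates.

\begin{lemma}\label{lem:cells}
Let $1\leq N\leq n$ be an integer. There are a number $\varepsilon\leq1$ with $\varepsilon\asymp(N/n)^{1/s}$, and a law for $X$ carried by finitely many disjoint cubes, called cells, such that:
\begin{itemize}
\item[i)] with probability at least $3/4$, the cell of $X$ contains at most $N$ sample points;
\item[ii)] if each cell is assigned a law on $[0,1]^d$ within $\cW_r$-distance $\varepsilon$ of a common law $\mu_0$ on $[0,1]^d$, then the resulting joint law belongs to $\cD_r(H,L)$.
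\end{itemize}
\end{lemma}

\begin{proof}
Divide $[0,1]^k$ into cubes of side $h=1/\lceil(4n/N)^{1/k}\rceil$. The cells are the concentric cubes of side $h/2$, and $X$ is uniform on their union. Markov's inequality gives i). Put $\varepsilon=\min(1,L/4)h^H$. For $x$ in a large cube $I$, let $t(x)=\min\{1,4\dist(x,\partial I)/h\}$. Take an optimal coupling $(Z,Z')$ of $\mu_0$ and the law assigned to the cell in $I$, and let $F_x$ be the law of $Z+t(x)(Z'-Z)$. Passing through $\mu_0$ when $x$ and $x'$ lie in different cubes, we get
\[
\cW_r(F_x,F_{x'})\leq\varepsilon\min\{2,4\|x-x'\|/h\}\leq L\|x-x'\|^H.\qedhere
\]
\end{proof}

Draw the laws of the cells independently from a prior carried by such a ball. Responses outside the cell of $X$ then carry no information about $F_X$. Hence $(R_n^*)^p$ is at least $3/4$ times the Bayes risk, for the loss $\cW_p^p$, of estimating one law from $N$ independent observations.

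If $\chi^2(\mu_1,\mu_0)\leq1/N$, the total variation distance between the $N$-fold products is at most $\sqrt{e-1}/2<2/3$. The uniform prior on $\{\mu_0,\mu_1\}$ therefore gives
\begin{equation}\label{eq:twopoint}
R_n^*\gtrsim\cW_p(\mu_0,\mu_1)\quad\text{if }\cW_r(\mu_0,\mu_1)\leq\varepsilon\text{ and }\chi^2(\mu_1,\mu_0)\leq1/N.
\end{equation}
The next lemma provides the chain without shortcuts.

\begin{lemma}\label{lem:path}
Let $\alpha=\min(p,d)$ and $M_0\geq2$. There is a self-avoiding nearest neighbor path $y_0,\ldots,y_M$ in $\mathbb Z^d$, with $M_0\leq M\lesssim M_0$, and a function $f$ on its vertices such that
\[
|f(y)-f(y')|\leq\|y-y'\|^p,\qquad f(y_M)-f(y_0)\gtrsim M.
\]
The diameter of the path is $\lesssim M^{1/\alpha}$, with an extra factor $\log M$ if $p=d\geq2$.
\end{lemma}

\begin{proof}
If $\alpha=1$, take a straight path and $f(y_a)=a$. Suppose that $\alpha>1$, and let $q$ be the smallest integer with $2^{qd}\geq M_0+2$. Enumerate $\{0,\ldots,2^q-1\}^d$ as $z_1,z_2,\ldots$ along the Hilbert curve \citep{Butz69}. Consecutive points are lattice neighbors, and each dyadic block is visited during a single interval of time.

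Let $\psi(0)=0$ and $\psi(t)-\psi(t-1)=\lceil2^{jd/p}\rceil$, where $2^j$ is the largest power of two dividing $t$. Let $\Psi$ apply $\psi$ to each coordinate. Our path visits the integer points of the successive segments $[\Psi z_a,\Psi z_{a+1}]$. It is self-avoiding, and its diameter is at most
\[
\psi(2^q-1)\leq2\sum_{j<q}2^{q-j}2^{jd/p}.
\]
This is $\lesssim2^{qd/\alpha}$, with an extra factor $q$ if $p=d$. A step of the Hilbert curve associated with the exponent $j$ leaves a block of side $2^j$, so there are at most $2^{(q-j)d}$ such steps. Since $p>1$,
\[
2^{qd}-1\leq M\leq2\sum_{j<q}2^{(q-j)d}2^{jd/p}\lesssim2^{qd}.
\]

Suppose that the smallest dyadic block containing $z_a\neq z_b$ has side $2^{j+1}$. Then $|a-b|\leq2^{(j+1)d}$, and in some coordinate the two points lie on opposite sides of the middle of this block. Thus
\[
\|\Psi z_a-\Psi z_b\|^p\geq2^{jd}\geq2^{-d}|a-b|.
\]
Label each vertex $y$ of the path by the index $a(y)$ of a segment containing it. The segments are edges of a rectangular grid, so the distance between two of them is attained at endpoints. For $y\neq y'$, we have $\|y-y'\|\geq1$, and therefore
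\[
|a(y)-a(y')|\leq1+2^d\|y-y'\|^p\leq(1+2^d)\|y-y'\|^p.
\]
As $a(y_M)-a(y_0)=2^{qd}-2$, the function $f=a/(1+2^d)$ has the required properties.
\end{proof}

\begin{proof}[Proof of the lower bound]
We treat the three terms of $\gamma^*$ in turn.

\medskip
\emph{First term.} Take $N=\lceil n^{d/(s+d)}\rceil$, so that $\varepsilon\asymp N^{-1/d}\asymp n^{-1/(s+d)}$. Choose $\varepsilon'\leq\min(\varepsilon,1/2)$ with $\varepsilon'\asymp\varepsilon$, and $2N$ points of $[0,1/2]^d$ at mutual distances at least $2\varepsilon'$. Shift each point by $0$ or $\varepsilon'\mathbf e$ according to independent fair coins, and take the uniform law on the resulting points. This defines a prior on a $\cW_\infty$-ball of radius $\varepsilon$.

After $N$ observations, at least $N$ coins are unobserved and remain fair. Two independent draws $\mu,\mu'$ from the posterior thus differ on average in at least $N/2$ atoms, and $\bbE\,\cW_p^p(\mu,\mu')\geq(\varepsilon')^p/4$. By the triangle inequality, this expectation is at most $2^p$ times the Bayes risk. Hence $R_n^*\gtrsim n^{-1/(s+d)}$.

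\medskip
\emph{Second term.} Take $N=\lceil n^{2\alpha/(s+2\alpha)}\rceil$, and apply Lemma~\ref{lem:path} with $M_0=2\sqrt N$. Then $\varepsilon\asymp M^{-1/\alpha}\asymp n^{-1/(s+2\alpha)}$. Let $\varepsilon'$ be the smaller of $\varepsilon$ and the inverse of the diameter of the path. Scale the path by $\varepsilon'$ and translate it into $[0,1]^d$, keeping the names of its vertices. Define
\[
\mu_0=\frac{\delta_{y_0}+\delta_{y_M}}4+\frac1{2M}\sum_{a=0}^{M-1}\delta_{y_a},\qquad
\mu_1=\frac{\delta_{y_0}+\delta_{y_M}}4+\frac1{2M}\sum_{a=1}^{M}\delta_{y_a}.
\]
Moving each light atom by one step gives $\cW_\infty(\mu_0,\mu_1)\leq\varepsilon$. The two laws differ only at the ends, so $\chi^2(\mu_1,\mu_0)\leq2/M^2\leq1/N$. Finally,
\[
\cW_p^p(\mu_0,\mu_1)\geq(\varepsilon')^p(\mu_1-\mu_0)(f)=(\varepsilon')^p\,\frac{f(y_M)-f(y_0)}{2M}\gtrsim(\varepsilon')^p.
\]
By \eqref{eq:twopoint}, $R_n^*\gtrsim n^{-1/(s+2\alpha)}$, with an extra factor $1/\log n$ if $p=d\geq2$.

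\medskip
\emph{Third term.} Let $\mu_0=(\delta_0+\delta_{\mathbf e})/2$ and $\mu_1=\mu_0+b(\delta_{\mathbf e}-\delta_0)$. Then $\chi^2(\mu_1,\mu_0)=4b^2$ and $\cW_q^q(\mu_0,\mu_1)=b$ for every finite $q$. If $r<\infty$, take $N=\lceil n^{2/(2+s/r)}\rceil$ and
\[
b=\min(\varepsilon^r,N^{-1/2}/2)\asymp n^{-1/(2+s/r)}.
\]
Then \eqref{eq:twopoint} gives $R_n^*\gtrsim n^{-1/(2p+ps/r)}$. If $r=\infty$, apply the same two-point argument to conditional laws that do not depend on $x$, with $b=n^{-1/2}/2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:local} and Corollary~\ref{cor:gap}}
Both upper bounds in this paper use the following reduction. Order the sample by distance to $x$, breaking ties by index, and let $\rho_1(x)\leq\cdots\leq\rho_n(x)$ be these distances. Let $m(x)\geq1$ be the largest integer $m\leq n$ such that $\rho_j(x)\leq(j/m)^{1/k}$ for all $j$. Given the covariates and $X=x$, the reordered responses are independent. With $m=m(x)$ and $\mu=F_x$, their laws satisfy
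\begin{equation}\label{eq:drift}
\cW_r(\mathcal L(Y_j),\mu)\leq L(j/m)^{1/s},\qquad1\leq j\leq m.
\end{equation}

\begin{lemma}\label{lem:design}
For every law of $X$ on $[0,1]^k$ and $0<\beta\leq1/2$, we have $\bbE[m(X)^{-\beta}]\lesssim n^{-\beta}$.
\end{lemma}

\begin{proof}
Let $t\leq n$ be an integer. If $m(X)<t$, then $j<t\rho_j(X)^k$ for some $j$. Take the dyadic cube $I\ni X$ with side in $[\rho_j(X)/2,\rho_j(X))$. It contains at most $j<2^kt|I|$ of the points $X,X_1,\ldots,X_n$, where $|I|$ is its volume. The maximal dyadic cubes containing fewer than $2^kt|I|$ of these points are disjoint, so together they contain at most $2^kt$ points. By exchangeability, $\bbP(m(X)<t)\leq2^kt/(n+1)$. Integrating this bound gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local} (upper bound)]
Put $D=\max(d,2p)$. Under \eqref{eq:drift}, let $\hat\mu$ be the empirical law of the first $N=\lceil m^{D/\gamma^{\loc}}\rceil$ responses, and let $\bar\mu$ be its mean. This is a local average. Since the cube has diameter one,
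\[
\cW_p^p(\bar\mu,\mu)\leq\cW_r(\bar\mu,\mu)^{\min(p,r)}\lesssim(N/m)^{\min(p,r)/s}\lesssim m^{-p/\gamma^{\loc}}.
\]
Moreover, $\bbE\sum_{Q\in\cQ_i}|\hat\mu(Q)-\bar\mu(Q)|\leq(N\ell_i^d)^{-1/2}$ by the Cauchy--Schwarz inequality. Equation~\eqref{eq:dyadic} with $\ell_J\asymp N^{-1/D}$ gives $\bbE\,\cW_p^p(\hat\mu,\bar\mu)\lesssim N^{-p/D}$, with an extra factor $\log n$ if $d=2p$. We conclude with Lemma~\ref{lem:design}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local} (lower bound)]
Apply Lemma~\ref{lem:cells} with $N=\lceil n^{D/\gamma^{\loc}}\rceil$. Then
\[
\varepsilon^{\min(p,r)}\asymp N^{-p/D}\asymp n^{-p/\gamma^{\loc}}.
\]
Fix the weights, and let $w$ be the total weight given to points outside the cell of $X$. The law of $w$ does not depend on the conditional distributions.

Suppose first that $\bbP(w\geq1/2)\geq1/2$. Let $\mu_0=\delta_0$. Let $\mu_1=\delta_{\varepsilon\mathbf e}$ if $r\geq p$, and $\mu_1=(1-\varepsilon^r)\delta_0+\varepsilon^r\delta_{\mathbf e}$ if $r<p$. Assign these laws to the cells by independent fair coins. When $F_X=\delta_0$, the loss $\cW_p^p$ equals $\sum_jW_{nj}(X)\|Y_j\|^p$. The expected loss, averaged over the coins, is therefore at least $\varepsilon^{\min(p,r)}\bbE[w]/4\geq\varepsilon^{\min(p,r)}/16$.

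Otherwise, with probability at least $1/4$, a weight of at least $1/2$ is carried by at most $N$ sample points. On this event we consider two conditional laws that do not depend on $x$. If $F_x$ is uniform on $[0,1]^d$, the balls of radius $(4N)^{-1/d}/2$ around these responses have total mass at most $1/4$, so the loss is $\gtrsim N^{-p/d}$. If $F_x=(\delta_0+\delta_{\mathbf e})/2$, the loss is $|\sum_jW_{nj}(X)(\|Y_j\|-1/2)|$. By Khintchine's inequality, its expectation given the covariates is
\[
\gtrsim\Big(\sum_jW_{nj}(X)^2\Big)^{1/2}\geq N^{-1/2}/2.
\]
One of these two laws thus has expected loss $\gtrsim N^{-p/D}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gap}]
Each term of $\gamma^*$ is at most $\gamma^{\loc}$. Equality holds for the first term exactly when $r\geq p$ and $d\geq2p$. It holds for the second exactly when $r\geq p$ and $p\leq d\leq2p$, and for the third exactly when $r\leq p$ and $d\leq2p$. The remaining cases are the two stated regions. Since $\max(d,2p)\leq\gamma^*$ and $s\max(1,p/r)<\gamma^*$, we have $\gamma^{\loc}<2\gamma^*$. The last case of Example~\ref{ex:structural} gives the ratio $(2s+2)/(s+2)$, which tends to $2$ as $s\to\infty$.
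\end{proof}

\subsection{Proof of Theorem~\ref{thm:minimax} (upper bound)}
If $r>p$ and $p<d$, replacing $r$ by $p$ enlarges the class and leaves $\gamma^*$ unchanged. It therefore suffices to consider two cases, for which we define a number $\theta$:
\[
\text{(A)}\quad r\leq p,\quad\theta=d/2;\qquad\qquad\text{(B)}\quad r>p\geq d,\quad\theta=d.
\]
By Lemma~\ref{lem:design}, the upper bound follows from the next statement. We write $\lessapprox$ for an inequality up to a factor $C(\log(2+m))^C$.

\begin{proposition}\label{prop:local}
In cases (A) and (B), there is an estimator $\hat\mu$ such that $\bbE\,\cW_p^p(\hat\mu,\mu)\lessapprox m^{-p/\gamma^*}$ for every law $\mu$ on $[0,1]^d$ and all independent $Y_1,\ldots,Y_m\in[0,1]^d$ that satisfy \eqref{eq:drift}.
\end{proposition}

We may assume that $m$ is large. We construct the estimator in four steps, using three lemmas that are proved in the following subsections.

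\medskip
\emph{Step 1: one sample size for each scale.} Let $\varepsilon=m^{-1/\gamma^*}$ and $B=\varepsilon^p$, and choose $J$ with $\varepsilon\leq\ell_J<2\varepsilon$. For $1\leq i\leq J$, put
\[
b_i=B/\ell_i^p,\qquad\varepsilon_i=\ell_ib_i^{1/r},\qquad N_i=\big\lfloor\tfrac12\min(1,L^{-s})\,m\varepsilon_i^s\big\rfloor.
\]
The quantity $m\ell^{s+2\theta}(B/\ell^p)^{2+s/r}$ is monotone in $\ell$. By the definition of $\gamma^*$, it is at least $1$ at $\ell=\varepsilon$ and at $\ell=1$. Hence
\[
m\varepsilon_i^s\geq(\ell_i^\theta b_i)^{-2}\geq\varepsilon^{-2\min(p,\theta)}.
\]
For large $m$, it follows that $1\leq N_i\leq m/2$ and
\begin{equation}\label{eq:noise}
\ell_i^{p-\theta}N_i^{-1/2}\lesssim B.
\end{equation}

Let $\bar\mu_i$ be the average law of the first $N_i$ observations with odd index. Let $\hat\mu_i$ be their empirical law after each observation is rounded to the center of its cube in $\cQ_J$. Define $\bar\mu_i'$ and $\hat\mu_i'$ in the same way from the even indices. By \eqref{eq:drift}, $\bar\mu_i$ and $\bar\mu_i'$ are within $\cW_r$-distance $\varepsilon_i$ of $\mu$. The estimator will depend only on the rounded observations. These take finitely many values, so all the choices below are measurable.

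For a bounded family $\cG$ of functions on a finite set, define
\[
\Gamma(\cG)=\sup\bigg\|\sup_{g\in\cG}\Big|\frac1{\sqrt N}\sum_{j=1}^N\big(g(Z_j)-\bbE g(Z_j)\big)\Big|\bigg\|_{\mathrm{L}^p},
\]
where the outer supremum is over all $N$ and all independent $Z_1,\ldots,Z_N$. This quantity is subadditive for sums and differences of families, and is unchanged by taking convex hulls. Hoeffding's inequality and a union bound give, for finite $\cG$,
\begin{equation}\label{eq:finite}
\Gamma(\cG)\lesssim\max_{g\in\cG}\|g\|_\infty\sqrt{\log(2|\cG|)}.
\end{equation}

\medskip
\emph{Step 2: a pilot estimate.} Let $\Pi_t(\nu,\nu')$ be the minimum of $\bbP(\|Z-Z'\|>t)$ over the couplings of $\nu$ and $\nu'$. Gluing couplings gives
\[
\Pi_{t+t'}(\nu,\nu'')\leq\Pi_t(\nu,\nu')+\Pi_{t'}(\nu',\nu'').
\]
By Markov's inequality, $\Pi_{\ell_i}(\mu,\bar\mu_i')\leq b_i$; the left side is zero if $r=\infty$. Also, $\Pi_{\ell_i}(\bar\mu_i',\hat\mu_i')$ is at most the maximum of $|\hat\mu_i'(A)-\bar\mu_i'(A)|$ over the unions $A$ of cubes of $\cQ_i$. By \eqref{eq:finite} and \eqref{eq:noise}, this maximum has $\mathrm{L}^p$ norm $\lesssim(N_i\ell_i^d)^{-1/2}\lesssim b_i$.

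Let $\check\mu$ minimize $\nu\mapsto\sum_i\ell_i^p\Pi_{2\ell_i}(\nu,\hat\mu_i')$ over the laws on $[0,1]^d$, up to an error $B$. Then
\begin{equation}\label{eq:pilot}
\Delta:=\sum_{i=1}^J\ell_i^p\Pi_{4\ell_i}(\mu,\check\mu)\leq B+2\sum_{i=1}^J\ell_i^p\Pi_{2\ell_i}(\mu,\hat\mu_i'),\qquad\|\Delta\|_{\mathrm{L}^p}\lesssim JB.
\end{equation}
This does not bound $\cW_p(\mu,\check\mu)$ at the desired rate, because the couplings depend on the scale. We use $\check\mu$ only to locate the mass.

\medskip
\emph{Step 3: a network and its test functions.} The vertices are the cubes of $\cQ_0,\ldots,\cQ_J$, and $[0,1]^d$ is the root. For $1\leq j\leq J$, there are two kinds of edges of level $j$, both of length $a_e=\ell_j^p$.
\begin{itemize}
\item A \emph{vertical} edge joins each cube of $\cQ_j$ to its parent. Its capacity is $c_e=1$.
\item A \emph{horizontal} edge joins two cubes $Q,Q'\in\cQ_j$ whose closures meet. Its capacity is $c_e=\check\mu(U_e)$, where $U_e$ is the closed $4\ell_j$-neighborhood of $Q\cup Q'$.
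\end{itemize}
There are $\lesssim\ell_j^{-d}$ edges of level $j$. A function $v$ on the vertices acts on points by $v(y)=v(Q_J(y))$. Let $\cV$ be the set of functions that vanish at the root and satisfy
\[
|\nabla v(e)|\leq a_e\ \text{ on vertical edges},\qquad\sum_{e\in E}c_e\big(|\nabla v(e)|-a_e\big)_+\leq B.
\]
These functions are bounded by $1$. They are enough to control the Wasserstein distance.

\begin{lemma}\label{lem:dual}
For a law $\nu$ on $[0,1]^d$, let $S=\sup_{v\in\cV}|\mu(v)-\nu(v)|$. Then
\[
\cW_p^p(\mu,\nu)\lesssim\Delta+J^{p-1}B(1+S/B)^p.
\]
\end{lemma}

For $1\leq i\leq J$, let $E_i$ consist of the edges of level at least $i$ in case (A). In case (B), let it consist of the edges of level less than $i$ together with those of level $J$. Define
\[
\cK_i=\Big\{\phi:\ |\phi_e|\leq c_e\text{ for all }e,\ \sum_{e\in E_i}a_e|\phi_e|\leq B\Big\},\qquad\|v\|_{(i)}=\max_{\phi\in\cK_i}\langle\phi,\nabla v\rangle.
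\]
The seminorm $\|\cdot\|_{(i)}$ controls the bias at sample size $N_i$.

\begin{lemma}\label{lem:bias}
For every function $v$ on the vertices,
\[
|\bar\mu_i(v)-\mu(v)|\lesssim(J+\Delta/B)\|v\|_{(i)}.
\]
\end{lemma}

\begin{lemma}\label{lem:split}
Each $v\in\cV$ can be written as $v=v_1+\cdots+v_J$, by a rule that depends on the data only through $\check\mu$, in such a way that
\[
\|v_i\|_{(i)}\lessapprox B,\qquad\Gamma(\{v_i:v\in\cV\})\lessapprox\ell_i^{p-\theta}.
\]
\end{lemma}

\medskip
\emph{Step 4: the estimator.} Let $\hat I(v)=\sum_i\hat\mu_i(v_i)$, and let $\hat\mu$ minimize $\nu\mapsto\sup_{v\in\cV}|\nu(v)-\hat I(v)|$. Comparing with $\nu=\mu$, we obtain
\[
S:=\sup_{v\in\cV}|\mu(v)-\hat\mu(v)|\leq2\sum_{i=1}^J\Big(\sup_{v\in\cV}|(\hat\mu_i-\bar\mu_i)(v_i)|+\sup_{v\in\cV}|(\bar\mu_i-\mu)(v_i)|\Big).
\]
The observations with odd index are independent of $\check\mu$. Conditioning on $\check\mu$, Lemma~\ref{lem:split} and \eqref{eq:noise} show that the first supremum has $\mathrm{L}^p$ norm $\lessapprox B$. The second is $\lessapprox B+\Delta$ by Lemmas~\ref{lem:bias} and~\ref{lem:split}. With \eqref{eq:pilot}, this gives $\|S\|_{\mathrm{L}^p}\lessapprox B$. Lemma~\ref{lem:dual} then yields $\bbE\,\cW_p^p(\hat\mu,\mu)\lessapprox B$, which is Proposition~\ref{prop:local}.\qed

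\subsection{Proof of Lemmas~\ref{lem:dual} and~\ref{lem:bias}}
Lemma~\ref{lem:dual} is a multiscale analogue of the comparison between Wasserstein distances and weighted negative Sobolev norms \citep{Peyre18}. Its proof uses the classical interpolation of Kantorovich potentials \citep[Chapter~7]{Villani09}.

\begin{proof}[Proof of Lemma~\ref{lem:dual}]
Write $W=\cW_p(\mu,\nu)$. By Kantorovich duality, there are continuous functions $f,g$ on $[0,1]^d$ with $g(y)-f(z)\leq\|y-z\|^p$, and with equality on the support $\Sigma$ of an optimal coupling of $\mu$ and $\nu$. Set
\[
u(\xi)=\min_z\big\{f(z)+2^{p-1}\|\xi-z\|^p\big\},\qquad\tau(\xi)=\min_{(y,z)\in\Sigma}\max\{\|\xi-y\|,\|\xi-z\|\}.
\]
The function $\tau$ is $1$-Lipschitz and at most $1$. By convexity, $u(\xi)\geq g(y)-2^{p-1}\|\xi-y\|^p$ for all $y$. In particular $g\leq u\leq f$, and we have
\begin{equation}\label{eq:potential}
\mu(u)-\nu(u)\geq W^p,\qquad\mu(\tau^p)\leq W^p,\qquad\nu(\tau^p)\leq W^p.
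\end{equation}
Furthermore, $\check\mu(\tau>5\ell_i)\leq\mu(\tau>\ell_i)+\Pi_{4\ell_i}(\mu,\check\mu)$, so that
\begin{equation}\label{eq:tau}
\check\mu(\tau^p)\lesssim\ell_J^p+\sum_{i=1}^J\ell_i^p\,\check\mu(\tau>5\ell_i)\lesssim B+W^p+\Delta.
\end{equation}

\emph{Regularity of $u$.} Using a pair $(y,z)$ that attains $\tau(\xi)$, and the inequality $f(z)\leq g(y)$, we get for all $\xi'$
\[
u(\xi)-u(\xi')\leq2^{p-1}\big(\|\xi-z\|^p+\|\xi'-y\|^p\big)\leq2^p\big(\tau(\xi)+\|\xi-\xi'\|\big)^p.
\]
Let $z_*$ attain the minimum in $u(\xi)$, and let $\rho=\|\xi-z_*\|$. Moving from $\xi$ towards $z_*$ by a distance $t\in(0,\rho]$ decreases $u$ by at least $2^{p-1}t\rho^{p-1}$. Thus $t\rho^{p-1}\leq2(\tau(\xi)+t)^p$. If $\rho>\tau(\xi)$, we let $t\downarrow\tau(\xi)$. In all cases, $\rho^{p-1}\lesssim\tau(\xi)^{p-1}$, where $0^0=1$. Now use $z_*$ as a competitor in $u(\xi')$, and then exchange $\xi$ and $\xi'$. This gives
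\begin{equation}\label{eq:slope}
|u(\xi)-u(\xi')|\lesssim\|\xi-\xi'\|\big(\tau(\xi)+\|\xi-\xi'\|\big)^{p-1}.
\end{equation}

\emph{Discretization.} Fix $\eta\in(0,1/2]$. Call a cube $Q$, with center $z_Q$ and side $\ell_Q$, \emph{small} if $\ell_Q\leq\eta\tau(z_Q)$. The root is not small. Since $\tau$ is $1$-Lipschitz, the children of a small cube are small. Let $Q^*$ be the smallest dyadic cube containing $Q$ that is not small, and define
\[
v(Q)=u(z_{Q^*})-u(z_{[0,1]^d}).
\]
On the vertical edge above $Q$, the gradient of $v$ vanishes if $Q$ is small. Otherwise, its absolute value is $\lesssim\eta^{1-p}\ell_Q^p$ by \eqref{eq:slope}.

If $Q\neq Q^*$, the child of $Q^*$ containing $Q$ is small, which implies $\ell_{Q^*}\leq3\eta\tau(z_Q)$. Hence, for any $Q$ and any $\xi$ within distance $5\ell_Q$ of $Q$, we have $\|\xi-z_{Q^*}\|\lesssim\ell_Q+\eta\tau(\xi)$. Then \eqref{eq:slope} gives
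\begin{equation}\label{eq:approx}
|u(\xi)-u(z_{Q^*})|\lesssim\eta\tau(\xi)^p+\eta^{1-p}\ell_Q^p.
\end{equation}
For a horizontal edge $e$ and every $\xi\in U_e$, it follows that $|\nabla v(e)|\leq C_1(\eta\tau(\xi)^p+\eta^{1-p}a_e)$. At each level the sets $U_e$ have bounded overlap, so
\[
\sum_{e\text{ horizontal}}c_e\big(|\nabla v(e)|-C_1\eta^{1-p}a_e\big)_+\lesssim\eta J\check\mu(\tau^p).
\]
By \eqref{eq:tau}, we have $v/\Theta\in\cV$ for some $\Theta\lesssim\eta^{1-p}+\eta J(B+W^p+\Delta)/B$. Thus $\mu(v)-\nu(v)\leq\Theta S$. Combining this with \eqref{eq:potential}, and with \eqref{eq:approx} for $Q=Q_J(\xi)$, we obtain
\[
W^p\lesssim\eta W^p+\eta^{1-p}(B+S)+\eta J\frac SB(B+W^p+\Delta).
\]
Take $\eta=c/(J(1+S/B))$. For a small enough constant $c$, the terms in $W^p$ on the right are absorbed, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:bias}]
Let $(Z,Z')$ be a $\cW_r$-optimal coupling of $\mu$ and $\bar\mu_i$. By gluing, add variables $\check Z_j\sim\check\mu$ such that $\bbP(\|Z-\check Z_j\|>4\ell_j)=\Pi_{4\ell_j}(\mu,\check\mu)$. Let $I$ be the largest $j\in\{0,\ldots,J\}$ with
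\[
\|Z-Z'\|\leq\ell_j\qquad\text{and}\qquad\|Z-\check Z_j\|\leq4\ell_j.
\]
These conditions always hold for $j=0$. Climb from $Q_J(Z)$ to $Q_I(Z)$, cross to the equal or adjacent cube $Q_I(Z')$, and descend to $Q_J(Z')$. The mean flow $\phi$ of this walk satisfies $\langle\phi,\nabla v\rangle=\bar\mu_i(v)-\mu(v)$.

On vertical edges, $|\phi_e|\leq1$. A horizontal edge of level $j$ is used only if $\check Z_j\in U_e$, so $|\phi_e|\leq c_e$ there as well. The walk makes at most two steps of level $j$, and makes none if $I>j$. Level $J$ therefore contributes at most $2\ell_J^p\lesssim B$ to $\sum_ea_e|\phi_e|$. A level $j<J$ contributes at most
\[
2\ell_j^p\Big(\bbP(\|Z-Z'\|>\ell_{j+1})+\Pi_{4\ell_{j+1}}(\mu,\check\mu)\Big).
\]
For $r<\infty$, Markov's inequality gives
\[
\ell_{j+1}^p\,\bbP(\|Z-Z'\|>\ell_{j+1})\leq B(\ell_i/\ell_{j+1})^{r-p}.
\]
In both cases (A) and (B), this is at most $B$ for the levels $j<J$ that belong to $E_i$. For $r=\infty$, the probability is zero at these levels. Hence $\sum_{e\in E_i}a_e|\phi_e|\lesssim JB+\Delta$, and $\phi\in C(J+\Delta/B)\cK_i$.
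\end{proof}

\subsection{Proof of Lemma~\ref{lem:split}}
Let $T=(|E|+3)/B$, so that $|E|/T\leq B$ and $\log T\lesssim\log m$. We use repeatedly that
\begin{equation}\label{eq:pairing}
\sum_{e\in E_i}|\phi_e|\,|\nabla v(e)|\leq2B,\qquad v\in\cV,\ \phi\in\cK_i.
\end{equation}

\begin{proof}[Proof in case (A)]
For $1\leq i<J$, choose a finite subset of $\cV$ that approximates every member of $\cV$ within $1/T$ on all cubes of level at most $i$. We can take the logarithm of its cardinality to be $\lesssim\ell_i^{-d}\log T$. Let $g_i$ be an approximation of $v$ from this subset. Put $g_0=0$, $g_J=v$ and $v_i=g_i-g_{i-1}$.

We have $|v_i|\leq2/T$ on the cubes of level less than $i$. These include both endpoints of every edge outside $E_i$. Since $g_i$ and $g_{i-1}$ belong to $\cV$, Equation~\eqref{eq:pairing} gives $\|v_i\|_{(i)}\leq4B+4|E|/T\leq8B$.

Summing the vertical gradients from level $i$ on gives $\|v_i\|_\infty\lesssim\ell_i^p$. For $i<J$, the bound on $\Gamma$ now follows from \eqref{eq:finite}. For $i=J$, apply \eqref{eq:finite} to the functions with values $\pm C\ell_J^p$ and take the convex hull.
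\end{proof}

\begin{proof}[Proof in case (B)]
We claim that, for $0\leq i\leq J$, there is a map $v\mapsto g_i(v)$ on $\cV$, with $g_0(v)=v$ and $g_J(v)=0$, such that
\begin{equation}\label{eq:claim}
\Gamma(g_i(\cV))\lessapprox\ell_i^{p-d}\qquad\text{and, if }i\geq1,\qquad\|v-g_i(v)\|_{(i)}\lessapprox B.
\end{equation}
The sets $E_i$ increase with $i$, so the seminorms $\|\cdot\|_{(i)}$ decrease. The lemma then follows with $v_i=g_{i-1}(v)-g_i(v)$.

For $i=J$, the claim is \eqref{eq:pairing}, because $E_J=E$. For $i=0$, write $v$ as a combination of the indicators of the subtrees rooted at the cubes $Q$, with coefficients bounded by $\ell_Q^p$. This gives $\Gamma(\cV)\lesssim\sum_j\ell_j^{p-d}\leq J$.

Now fix $1\leq i<J$. Put $\tilde a_e=a_e\mathbf 1_{E_i}(e)+1/T$ and $\tilde c_e=c_e+1/T$, and let
\[
\tilde\cK=\Big\{\phi:\ |\phi_e|\leq\tilde c_e\text{ for all }e,\ \sum_e\tilde a_e|\phi_e|\leq2B\Big\}\supset\cK_i.
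\]
For $v\in\cV$, write $\nabla v=\omega_v+\zeta_v$, where $\omega_v$ vanishes on $E_i$ and equals $\nabla v(e)$ truncated to $[-a_e,a_e]$ elsewhere. Then $|\zeta_v(e)|\leq\tilde a_e+(|\nabla v(e)|-a_e)_+$. Using $p\geq d$ and $|\nabla v|\leq2$, we get
\begin{equation}\label{eq:omega}
\|\omega_v\|_1\leq A:=\sum_{e\notin E_i}a_e\lesssim J\ell_i^{p-d},\qquad\max_{\phi\in\tilde\cK}|\langle\phi,\zeta_v\rangle|\leq5B.
\end{equation}

\emph{Step 1: a small set of flows.} Apply Theorem~\ref{thm:routing} with $\tilde a$ and $\tilde c$, for each power of two $h\in[1/T,4T]$. Let $\cR\subset[-1,1]^E$ be the set of mean flows of all the resulting random paths. Then $\log|\cR|\lesssim\log T$.

Let $\phi\in\cK_i$. Decompose it into paths and cycles, and discard the cycles. Group the paths according to the interval $(h/2,h]$ that contains their $\tilde a$-length, and reroute each group by Theorem~\ref{thm:routing}. There are $O(\log T)$ groups, and each length is multiplied by at most $2\Lambda$. We obtain a flow $\phi'=\sum_{R\in\cR}\lambda_RR$, with $\lambda_R\geq0$, such that
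\begin{equation}\label{eq:reroute}
\dv\phi'=\dv\phi,\qquad\sum_R\lambda_R\leq\|\dv\phi\|_1,\qquad\phi'\in\Lambda'\tilde\cK,\qquad\Lambda'\lessapprox1.
\end{equation}

\emph{Step 2: bounded corrections.} Define a pseudometric on $\cV$ by
\[
\varrho(v,v')=\max_{R\in\cR}|\langle R,\omega_v-\omega_{v'}\rangle|.
\]
For $\phi\in\cK_i$, Equations~\eqref{eq:omega} and~\eqref{eq:reroute} give
\[
\langle\phi,\nabla(v-v')\rangle=\langle\phi',\nabla(v-v')\rangle\leq\varrho(v,v')\|\dv\phi\|_1+10\Lambda'B.
\]
By the minimax theorem for compact convex sets in finite dimension,
\begin{align*}
\min_{\|g\|_\infty\leq\varrho(v,v')}\|v-v'-g\|_{(i)}
&=\max_{\phi\in\cK_i}\Big\{\langle\phi,\nabla(v-v')\rangle-\varrho(v,v')\|\dv\phi\|_1\Big\}\\
&\leq10\Lambda'B.
\end{align*}
For each pair $(v,v')$, fix a minimizer $G(v,v')$.

\medskip
\emph{Step 3: chaining.} We bound the entropy of $(\cV,\varrho)$ by Maurey's empirical method \citep{Pisier81}. By \eqref{eq:omega}, $\omega_v$ is the mean of a random vector equal to zero or to $\pm A$ times a coordinate vector. Let $0<t\leq A$, and average $q=\lceil8(A/t)^2\log(4|\cR|)\rceil$ independent copies. By Hoeffding's inequality, with positive probability the average $\omega'$ satisfies $|\langle R,\omega_v-\omega'\rangle|\leq t/2$ for all $R\in\cR$. There are at most $(2|E|+1)^q$ possible averages. Hence $\cV$ contains a $t$-net whose cardinality has logarithm $\lesssim(A/t)^2(\log T)^2$.

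Let $t_l=2^{-l}A$, and let $l_*\lesssim\log T$ be the first positive index with $t_{l_*}\leq1/T$. Put $v^0=0$, so that $\varrho(v,v^0)\leq t_0$. For $l\geq1$, let $v^l$ be a point of the $t_l$-net with $\varrho(v,v^l)\leq t_l$. Define
\[
g_i(v)=\sum_{l=1}^{l_*}G(v^l,v^{l-1}).
\]
The $l$-th term is bounded by $3t_l$ and is determined by a pair of net points. By \eqref{eq:finite}, it contributes $\lesssim A\log T$ to $\Gamma(g_i(\cV))$. This proves the first part of \eqref{eq:claim}.

For the second part, apply Step~2 to each pair $(v^l,v^{l-1})$ and to the pair $(v,v^{l_*})$. Since $\|G(v,v^{l_*})\|_\infty\leq1/T$ and the capacities $c_e$ are at most one,
\[
\|v-g_i(v)\|_{(i)}\leq10(l_*+1)\Lambda'B+2|E|/T\lessapprox B.
\]
This proves \eqref{eq:claim} and completes the proof of Theorem~\ref{thm:minimax}.
\end{proof}

\end{document}
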